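# Two reflections and a nearest point: a short convergence proof for the preconditioned primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Pock and Chambolle [15]. The theorem concerns finite-dimensional problems with proper, convex, lower semicontinuous data and a saddle point. It states that the preconditioned primal-dual algorithm with $\theta=1$ converges whenever $\|\Sigma^{1/2}K\mathrm T^{1/2}\|^2<1$. We write the iteration in terms of two reflections, each of which changes one variable and is seen to be nonexpansive by completing a square. The limit is then the point of the closed orbit nearest to a saddle point. As a by-product, we obtain a short proof of the known fact that the constant $1$ can be raised to $4/3$.

## 1. Introduction

In [15], Pock and Chambolle consider saddle-point problems

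$$\min_{x\in X}\max_{y\in Y}\ \langle Kx,y\rangle+G(x)-F^*(y). \tag{1}$$

Here $X$ and $Y$ are finite-dimensional Euclidean spaces, $K:X\to Y$ is linear, and $G$, $F^*$ are proper, convex and lower semicontinuous. They replace the scalar step sizes of [2] by symmetric positive definite matrices $\mathrm T$ and $\Sigma$. With overrelaxation parameter $\theta=1$, which we fix throughout, the algorithm reads

$$\begin{cases}x^{k+1}=(I+\mathrm T\partial G)^{-1}(x^k-\mathrm TK^Ty^k)\\ y^{k+1}=(I+\Sigma\partial F^*)^{-1}(y^k+\Sigma K(2x^{k+1}-x^k)).\end{cases} \tag{2}$$

Their Theorem 1 says that the iterates converge to a saddle point if

$$L:=\|\Sigma^{1/2}K\mathrm T^{1/2}\|<1 .$$

The existence of a saddle point is implicit there, and is clearly necessary.

The proof in [15] follows He and Yuan [6] in identifying (2) with a proximal point method, and then cites Rockafellar's theorem [16]. Written out in full, this is the simplest earlier proof we know; see [3] for a textbook account and [10] for a streamlined derivation of its basic inequality. It has six steps:

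1. Show that a block matrix is positive definite.
2. Merge the two optimality conditions into one inclusion for a monotone primal-dual operator.
3. Derive from this inclusion a descent inequality with a remainder term.
4. Sum the remainders to show that successive differences tend to zero.
5. Pass to the limit along a subsequence to obtain a saddle point.
6. Apply the descent inequality to that point.

A second route is due to O'Connor and Vandenberghe [13], who identify the scalar-step algorithm with the Douglas–Rachford method [9] for an enlarged problem. It requires an auxiliary variable, an operator square root, and resolvent formulas for the enlarged problem.

In this work we observe that the reflections behind the second route can be written down directly on $X\times Y$. This simplifies the proof in three ways. Firstly, steps 1–3 reduce to completing a square in $x$ and in $y$. The two resolvents are treated separately, so there is no primal-dual operator and no cancellation of coupling terms to verify. Secondly, steps 4 and 5 are replaced by the choice of one nearest point, a form of the classical argument of Krasnosel'skii [7] and Edelstein [5]. Thirdly, nothing has to be enlarged, and no convergence theorem is cited.

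The condition $L<1$ has since been weakened. For scalar steps, Condat [4] allows $L=1$, and Li and Yan [8] and Banert, Upadhyaya and Giselsson [1] allow $L^2<4/3$. Ma, Cai, Jiang and Han [11] obtain the latter bound for matrix steps from the convergence theory of the indefinite proximal ADMM. Other values of $\theta$ are treated in [1, 17]. We recover the bound $4/3$ from the same two reflections.

The paper is organized as follows. Section 1.1 recalls the resolvent. The main proof is in Section 2.1 and uses nothing that comes after it. Sections 2.2 and 2.3 treat larger steps and the diagonal preconditioners of [15], and Section 2.4 explains the relation to [13]. Section 3 concludes.

### 1.1. Preliminaries

As in [15], we use the inner products $\langle x,x'\rangle_X=\langle \mathrm T^{-1}x,x'\rangle$ and $\langle y,y'\rangle_Y=\langle\Sigma^{-1}y,y'\rangle$, with norms $\|\cdot\|_X$ and $\|\cdot\|_Y$. We abbreviate the resolvents by

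$$P=(I+\mathrm T\partial G)^{-1},\qquad Q=(I+\Sigma\partial F^*)^{-1}.$$

Thus $P\xi$ is the unique minimizer of $G+\frac12\|\cdot-\xi\|_X^2$, and it is characterized by $\mathrm T^{-1}(\xi-P\xi)\in\partial G(P\xi)$.

For $d=\xi-\xi'$ and $e=P\xi-P\xi'$, the monotonicity of $\partial G$ gives $\langle e,d-e\rangle_X\ge0$, which is the same as $\|d-2e\|_X\le\|d\|_X$. The same holds for $Q$. This is the standard fact that

$$I-2P\ \text{ and }\ I-2Q\ \text{ are nonexpansive for }\|\cdot\|_X\text{ and }\|\cdot\|_Y\text{, respectively.} \tag{3}$$

## 2. Preconditioned primal-dual algorithm

We write $z=(x,y)$ and denote one step of (2) by $Sz=(x^+,y^+)$. By the characterization of the resolvents, $Sz=z$ holds if and only if $-K^Ty\in\partial G(x)$ and $Kx\in\partial F^*(y)$. Hence the fixed points of $S$ are the saddle points of (1).

We use the quadratic form of [6, 15],

$$q(x,y)=\|x\|_X^2-2\langle Kx,y\rangle+\|y\|_Y^2 .$$

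Completing the square in $x$ or in $y$ gives

$$q(x,y)=\|x-\mathrm TK^Ty\|_X^2+\big(\|y\|_Y^2-\|\mathrm TK^Ty\|_X^2\big), \tag{4}$$

$$q(x,y)=\|y-\Sigma Kx\|_Y^2+\big(\|x\|_X^2-\|\Sigma Kx\|_Y^2\big). \tag{5}$$

Since $\|\Sigma Kx\|_Y\le L\|x\|_X$, formula (5) shows that $q$ is positive definite when $L<1$.

To each of the two squares we attach a reflection:

$$A(x,y)=\big(x-2P(x-\mathrm TK^Ty),\ y\big),\qquad B(x,y)=\big(x,\ y-2Q(y-\Sigma Kx)\big).$$

### 2.1. Convergence of the algorithm

**Lemma 1.** *For any symmetric positive definite $\mathrm T$ and $\Sigma$, we have $B\circ A=I-2S$. Moreover, for all $z,z'\in X\times Y$,*

$$q(Az-Az')\le q(z-z'),\qquad q(Bz-Bz')\le q(z-z').$$

*Proof.* The two lines of (2) say that

$$(x,y)\ \overset{A}{\longmapsto}\ (x-2x^+,\,y)\ \overset{B}{\longmapsto}\ (x-2x^+,\,y-2y^+).$$

The map $A$ leaves $y$ unchanged and applies $I-2P$ to $x-\mathrm TK^Ty$. So when (4) is evaluated at the difference of two points, $A$ preserves the bracket and, by (3), does not increase the first term. The same argument with (5) applies to $B$. □

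**Theorem 1** (Pock and Chambolle [15])**.** *Let $X,Y$ be finite-dimensional, let $G,F^*$ be proper, convex and lower semicontinuous, and suppose that (1) has a saddle point. Let $\mathrm T,\Sigma$ be symmetric positive definite with $\|\Sigma^{1/2}K\mathrm T^{1/2}\|^2<1$. Then, from any starting point, the iterates $z^k=(x^k,y^k)$ of (2) converge to a saddle point of (1).*

*Proof.* Measure distances in the Euclidean norm $\sqrt q$. By Lemma 1, the map $N=-B\circ A$ is nonexpansive, and $Sz$ is the midpoint of $z$ and $Nz$. Hence $S$ is nonexpansive and has the same fixed points as $N$. In particular, the distance from $z^k$ to any fixed point is nonincreasing.

Let $z^*$ be a fixed point. The closure $C$ of $\{z^k:k\ge0\}$ is then compact, and $S(C)\subset C$ by continuity. Choose $\bar z\in C$ nearest to $z^*$, at distance $r$.

Both $\bar z$ and $N\bar z$ lie in the closed ball of radius $r$ about $z^*$. If they were distinct, their midpoint $S\bar z\in C$ would be at distance less than $r$ from $z^*$, contrary to the choice of $\bar z$. Thus $\bar z$ is a fixed point.

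The distance from $z^k$ to $\bar z$ is therefore nonincreasing, and its infimum is zero because $\bar z\in C$. Hence $z^k\to\bar z$. □

**Remark 1.** The statement in [15] speaks of weak convergence. In its finite-dimensional setting this is the same as convergence in norm, so Theorem 1 is the full statement.

**Remark 2.** Lemma 1 does not depend on the dimension. In Hilbert spaces, with $K$ bounded, $\mathrm T,\Sigma$ bounded, self-adjoint and coercive, and $L<1$, the norm $\sqrt q$ is equivalent to the original one. Opial's theorem [14] states that the iterates of $\frac12(I+N)$ converge weakly to a fixed point of $N$ whenever $N$ is a nonexpansive map of a Hilbert space that has one. Together with Lemma 1, it gives weak convergence in that setting.

### 2.2. Convergence for larger steps

Lemma 1 holds even when $q$ is indefinite, and this allows us to pass beyond $L=1$. The additional idea is to compare two consecutive steps of the algorithm. We take it from [1, 8]; the two combinations of primal steps in (9) below also occur in [1].

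**Theorem 2** (see [1, 8, 11])**.** *Theorem 1 remains true if its step size condition is replaced by $\|\Sigma^{1/2}K\mathrm T^{1/2}\|^2<4/3$.*

*Proof.* By (5), the form $\tilde q(x,y)=q(x,y)+\frac13\|x\|_X^2$ is positive definite.

For two points $z,z'$, put $d=(u,v)=z-z'$ and $d^+=(u^+,v^+)=Sz-Sz'$. Lemma 1 gives

$$q(d-2d^+)\le q(u-2u^+,v)\le q(d).$$

The parallelogram identity holds for every quadratic form, so

$$q(d^+)+q(d-d^+)=\tfrac12q(d)+\tfrac12q(d-2d^+)\le q(d). \tag{6}$$

Next, the function $t\mapsto q(u-tu^+,v)+t(2-t)\|u^+\|_X^2$ is affine, and it is no larger at $t=2$ than at $t=0$. Therefore

$$q(u-tu^+,v)+t(2-t)\|u^+\|_X^2\le q(u,v)\qquad\text{for } t\ge0. \tag{7}$$

Given a fixed point $z^*=(x^*,y^*)$, define the continuous function

$$V(z)=q(z-z^*)+\tfrac12\|x-x^+\|_X^2 .$$

It vanishes at $z^*$. Inequality (7) with $z'=z^*$ and $t=1$ yields

$$V(z)\ \ge\ \|x^+-x^*\|_X^2+\tilde q(x-x^+,\,y-y^*)\ \ge\ c\,\|z-z^*\|^2 \tag{8}$$

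for a constant $c>0$, since $x-x^*=(x-x^+)+(x^+-x^*)$.

Now write $(a,b)=z-Sz$ and $(a^+,b^+)=Sz-S^2z$. We apply (6) with $z'=z^*$, and then (7) with $z'=Sz$ and $t=\frac12$:

$$\begin{aligned}V(z)-V(Sz)&\ge q(a,b)+\tfrac12\|a\|_X^2-\tfrac12\|a^+\|_X^2\\ &\ge q(a-\tfrac12a^+,b)+\tfrac12\|a\|_X^2+\tfrac14\|a^+\|_X^2\\ &=\tilde q(a-\tfrac12a^+,b)+\tfrac16\|a+a^+\|_X^2 .\end{aligned} \tag{9}$$

The last expression is nonnegative, and it vanishes only if $a=b=0$. Thus $V(Sz)<V(z)$ unless $Sz=z$.

We finish as before. By (8) and (9), the closure $C$ of the orbit is compact. Since $S(C)\subset C$, a minimizer $\bar z$ of $V$ on $C$ must be a fixed point. Define $V$ anew with $\bar z$ in place of $z^*$. Then $V(z^k)$ is nonincreasing, and its infimum is zero because $\bar z\in C$. By (8), $z^k\to\bar z$. □

**Remark 3.** Equality cannot be allowed in Theorem 2, as is known from [1, 8, 11]. Take $X=Y=\mathbb R$, $K=\mathrm T=1$, $\Sigma=4/3$ and $G=F^*=0$. Started at $(1,2)$, the iterates alternate between $(1,2)$ and $(-1,-2)$.

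### 2.3. The diagonal preconditioners

The diagonal preconditioners of [15] also admit a short verification.

**Lemma 2** ([15, Lemma 2])**.** *Let $K$ be a matrix with no zero row or column, and let $\alpha\in[0,2]$. Let $\mathrm T=\operatorname{diag}(\tau_j)$ and $\Sigma=\operatorname{diag}(\sigma_i)$, where*

$$\tau_j^{-1}=\sum_i|K_{i,j}|^{2-\alpha},\qquad \sigma_i^{-1}=\sum_j|K_{i,j}|^{\alpha},$$

*and the sums run over nonzero entries. Then $\|\Sigma^{1/2}K\mathrm T^{1/2}\|\le1$.*

*Proof.* Summing the inequalities $2K_{i,j}x_jy_i\le|K_{i,j}|^{2-\alpha}x_j^2+|K_{i,j}|^\alpha y_i^2$ over the nonzero entries gives $2\langle Kx,y\rangle\le\|x\|_X^2+\|y\|_Y^2$. Now take $x=\mathrm T^{1/2}\xi$ and $y=\Sigma^{1/2}\eta$ with arbitrary unit vectors $\xi,\eta$. □

**Remark 4.** Since this bound is not strict, the guarantee in [15] requires the steps to be shrunk slightly. Theorem 2 shows that they can be used as they are. They can even be multiplied by positive constants $\mu$ and $\nu$ with $\mu\nu<4/3$, in agreement with [11].

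### 2.4. A remark on the Douglas–Rachford method

The work closest to Lemma 1 is that of O'Connor and Vandenberghe [13]; see also the exposition in [12, Section 5]. Let $\mathrm T$ and $\Sigma$ be identity matrices and let $\|K\|<1$. They apply the Douglas–Rachford method to an enlarged problem, whose iteration variable is

$$J(x,y)=\big(x-K^Ty,\ -(I-KK^T)^{1/2}y\big).$$

By (4), we have $\|Jz\|^2=q(z)$. Up to signs, this isometry carries $A$ and $B$ to their two reflected resolvents.

The Douglas–Rachford structure is therefore due to them. Our contribution is its expression in the original variables, where the identity $B\circ A=I-2S$ is read off from (2) and nonexpansiveness is read off from (4) and (5). This form also remains meaningful for $\|K\|>1$, where the real square root no longer exists, and that is what Section 2.2 uses.

## 3. Conclusion

We have proved the convergence theorem of [15] from two elementary facts: reflected resolvents are nonexpansive, and the midpoint of two distinct points of a Euclidean ball lies in its interior. The convergence statements are known, and what we offer is a shorter way to them. With one correction term in the distance, the same reflections also give the sharp condition $\|\Sigma^{1/2}K\mathrm T^{1/2}\|^2<4/3$. It would be interesting to know whether they can similarly shorten the analysis of [1, 17] for $\theta\ne1$.
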